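# The Exact Auxiliary Cost Function for Zolotarev's Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The auxiliary cost function of Jiang, Teo and Yan is the least integral by which the objective of a minimax problem exceeds a level α. We determine this function and its minimizer, at every level between zero and the minimax value, for real polynomials of degree n ≥ 2 on an interval with two prescribed leading coefficients. This class contains the first test problem of those authors. The solution joins the classical L¹ and uniform solutions, and has two elementary regimes and one elliptic regime. We prove that the square root of the auxiliary function is convex. Hence the square-root secant step, applied to exact values of the unsmoothed function, never passes the minimax value and converges superlinearly. For Chebyshev's problem, a single step is exact. Convexity can fail when three coefficients are prescribed.

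**Keywords**—Minimax, Auxiliary cost function, Zolotarev polynomials, Moment problem, Secant method.

## 1. INTRODUCTION

Let Ω = [−1,1], let n ≥ 2, and let Π be the space of real polynomials of degree at most n−2. For β ∈ ℝ, Zolotarev's minimax problem is

$$\alpha^\star=\alpha^\star(\beta)=\min_{P\in\mathcal P_\beta}\ \max_{y\in\Omega}|P(y)|,\qquad \mathcal P_\beta=2^{n-1}(y^n+\beta y^{n-1})+\Pi. \tag{1}$$

Chebyshev's theorem gives α⋆(β) ≥ α⋆(0) = 1. The method of [1] looks for α⋆ as the smallest zero of

$$J_0(\alpha)=J_0(\alpha,\beta)=\min_{P\in\mathcal P_\beta}\int_\Omega(|P(y)|-\alpha)_+\,dy,\qquad \alpha\ge0, \tag{2}$$

where x₊ = max(x,0). It smooths the integrand and applies the secant method to the square root of the result. Example 1 of [1] is problem (1) with n = β = 6, after rescaling.

In [1], the function J₀ is only a means of reaching α⋆. We ask what this function is, and whether its square root can safely be extrapolated.

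The two ends of the range 0 ≤ α ≤ α⋆ are classical. At α = α⋆, the solutions are due to Chebyshev and Zolotarev [2]. At α = 0, problem (2) is the L¹ problem of Korkin and Zolotarev, whose extensions to several prescribed coefficients go back to Geronimus, Akhiezer and Krein; see [2–4]. Exact solutions between these norms are rare. Even with one prescribed coefficient, the Lᵖ problem has a known explicit solution only for p = 0, 1, 2, ∞, as noted in [5].

The closest functional that we have found is in [6], where the measure of the set {|P| ≥ 1} is minimized with a prescribed leading coefficient, and integrals of nondecreasing functions of |P| are discussed. We know of no earlier solution of (2) for 0 < α < α⋆.

On the algorithmic side, secant methods for convex value functions are analysed in [7]. That theory applies to J₀, which is convex. However, the square root of a convex function need not be convex, so it does not justify the step used in [1].

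Section 2 solves (2) for all n, β and 0 < α < α⋆. The simplest case is

$$J_0(\alpha,\beta)=(1-\alpha)^2+\beta^2\qquad\text{when }\alpha+|\beta|\le1,$$

in every degree. We borrow two classical tools: the exponential transform of the Markov moment problem [3], and the solution of Pell-type equations by Green's functions [8]. Section 3 proves that √J₀ is convex and draws the consequences for root finding. Section 4 gives examples, including a sharp inequality that joins those of Chebyshev and Korkin–Zolotarev.

## 2. OPTIMALITY CONDITIONS AND EXACT SOLUTIONS

For P ∈ 𝒫_β, let σ equal sgn P on {y ∈ Ω : |P(y)| > α}, and zero elsewhere on ℝ. The reflection P(y) ↦ (−1)ⁿP(−y) changes the sign of β, so J₀ is even in β. It is also jointly convex in (α,β).

**LEMMA 1.** *Let 0 < α < α⋆(β).*

(a) *P is optimal in (2) if and only if ∫σV = 0 for all V ∈ Π.*

(b) *For an optimal P, the set {y ∈ ℝ : |P(y)| ≤ α} consists of n disjoint intervals, called bands. Each is mapped onto [−α,α], with P′ ≠ 0. All of them lie in (−1,1), except possibly one, which is the first or the last.*

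(c) *The optimal P is unique and continuous in (α,β). The function J₀ is continuously differentiable, and*

$$\partial_\alpha J_0=-\int|\sigma|,\qquad \partial_\beta J_0=2^{n-1}\int\sigma y^{n-1},\qquad J_0-\alpha\,\partial_\alpha J_0=\int\sigma P. \tag{3}$$

(d) *If β = 0, all bands lie in (−1,1). If β > 0, all bands lie in (−∞,1).*

PROOF. The integral in (2) is convex and coercive in P. It is continuously differentiable in (P,α), because the level sets of P are finite. This gives (a).

Since α < α⋆, the function σ is not zero. By (a), it takes alternating nonzero values at some points y₁ < ⋯ < yₙ of (−1,1). For |λ| ≤ α, the polynomial P−λ has an odd number of zeros, counted with multiplicity, in each (yᵢ,yᵢ₊₁). It therefore has exactly one in each, and its remaining zero is real, simple, and outside [y₁,yₙ]. Varying λ gives (b).

Let P₁ be another minimizer. The two sides of

$$(|P_1|-\alpha)_+\ge\sigma P_1-\alpha|\sigma|$$

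both have integral J₀ over Ω, by (a). Hence P₁ has the same σ as P. Thus P₁ = P at the ends of n−1 bands, and so P₁ = P. Uniqueness and coercivity give continuity, and the envelope theorem gives (3).

If β = 0, uniqueness makes the bands symmetric, so none can be exceptional. If β > 0, evenness and convexity give ∫σyⁿ⁻¹ ≥ 0. Suppose that the last band is exceptional, and let τ₁,…,τₙ₋₁ be the zeros of P in the other bands. Then σ∏(y−τⱼ) ≤ 0, so (a) gives ∫σyⁿ⁻¹ < 0. This contradiction proves (d). ∎

From now on, β ≥ 0 and P is the minimizer. In this section we also assume 0 < α < α⋆(β). Let [ξ₁,ξ₂] be the first band. We say that the pair (α,β) has

- *type I* if ξ₁ ≥ −1,
- *type II* if ξ₁ < −1 ≤ ξ₂,
- *type III* if ξ₂ < −1.

In types I and III, the support of σ consists of N intervals carrying alternating signs, the last one positive. Here N = n+1 in type I and N = n in type III. If ξ₁ = −1, we count the first interval as the degenerate interval [−1,−1].

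Let A₊ and A₋ be the polynomials of degree N, with leading coefficient 2ⁿ⁻¹, whose zeros are the upward and the downward jumps of σ, respectively. A degenerate interval contributes one zero to each. Put q = (A₊+A₋)/2 and ℓ = (A₊−A₋)/2. By Lemma 1(a),

$$C(z):=\int\frac{\sigma(y)\,dy}{z-y}=\log\frac{A_+(z)}{A_-(z)}=O(z^{-n}),\qquad z\to\infty.$$

Since ℓ/q = tanh(C/2), it follows that

$$\deg\ell\le N-n,\qquad C=2\ell/q+O(z^{-3n}). \tag{4}$$

We write [z⁻¹] for the coefficient of z⁻¹ at infinity. Then ∫σV = [z⁻¹]VC for every polynomial V. As usual, Tⱼ and Uⱼ denote the Chebyshev polynomials.

**THEOREM 1.** *The pair (α,β) has type I if and only if α+β ≤ 1. In that case,*

$$P=\tfrac12\left[U_n+2\beta U_{n-1}+(\beta^2-\alpha^2)U_{n-2}\right],\qquad J_0=(1-\alpha)^2+\beta^2, \tag{5}$$

*and ξ₁ = −1 exactly when α+β = 1.*

PROOF. Assume type I. Then q²−ℓ² = A₊A₋ = (z²−1)(P²−α²). Put z = (w+1/w)/2 and

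$$F(w)=q(z)+\tfrac12(w-1/w)P(z).$$

This Laurent polynomial has highest term wⁿ⁺¹/2, and

$$F(w)F(1/w)=\ell^2+\alpha^2(1-z^2). \tag{6}$$

By (4), the right side has degree at most two. So the exponents in F differ by at most two, and F = ½wⁿ⁻¹(w²+c′w+c). From F(w)−F(1/w) = (w−1/w)P, we obtain

$$P=\tfrac12(U_n+c'U_{n-1}+cU_{n-2}),\qquad c'=2\beta.$$

The jumps at ±1 give ℓ(1) = F(1) and ℓ(−1) = (−1)ⁿ⁻¹F(−1). Hence ℓ = βz+(1+c)/2. Comparing the coefficients of w² in (6) gives c = β²−α². This proves the formula for P, and shows that F(−α−β) = 0.

For w < −1, both terms in the definition of F have sign (−1)ⁿ⁺¹. Therefore α+β ≤ 1. Moreover,

$$(-1)^nP(-1)-\alpha=\tfrac12(1-\alpha-\beta)\left[n+1+(n-1)(\alpha-\beta)\right].$$

The bracket is positive, so ξ₁ = −1 exactly when α+β = 1.

Conversely, fix α ∈ (0,1). The set of β ∈ [0,1−α) of type I contains 0, by Lemma 1(d). It is relatively closed by continuity, and relatively open because ξ₁ > −1 on it. So it is the whole interval, and the endpoint β = 1−α follows by continuity.

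Finally, P/q = z⁻¹+O(z⁻³) by (6). Thus (3) and (4) give

$$\partial_\beta J_0=2\beta,\qquad J_0-\alpha\,\partial_\alpha J_0=1+\beta^2-\alpha^2.$$

At β = 0, the second equation and J₀(1,0) = 0 yield J₀ = (1−α)². The first equation then gives (5). ∎

On the line α = γ, β = 1−γ, the polynomial (5) becomes

$$G_\gamma(y)=\gamma T_n(y)+(1-\gamma)(1+y)U_{n-1}(y).$$

**THEOREM 2.** *Suppose α+β > 1. Let L be the unique root in (1,∞) of*

$$L^{n-1}\left((n+1)L-n-\beta\right)=\alpha, \tag{7}$$

*and put γ = αL⁻ⁿ and χ = arccos L^{−1/2}. The pair (α,β) has type II if and only if*

$$\gamma<1,\qquad \chi<\frac{\pi}{2n},\qquad \tan\chi\,\tan n\chi\le\frac{\gamma}{1-\gamma}. \tag{8}$$

*In that case,*

$$P(y)=L^nG_\gamma\!\left(1+\frac{y-1}{L}\right),\quad J_0=2L^{n+1}(1-\gamma)^2,\quad \partial_\alpha\sqrt{J_0}=-\frac{L^{(1-n)/2}}{\sqrt2}. \tag{9}$$

PROOF. The left side of (7) equals 1−β < α at L = 1, and it is strictly increasing wherever it is positive. So the root exists, is unique, and increases strictly with α.

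Assume type II, and set L = (1−ξ₁)/2. Enlarging Ω to [ξ₁,1] does not change σ. By Lemma 1(a), the polynomial L⁻ⁿP(1+L(y−1)) is therefore optimal on Ω at level γ = αL⁻ⁿ, for its own second coefficient β̃. Its first band starts at −1. Lemma 1(d) and reflection give β̃ > 0. By Theorem 1, β̃ = 1−γ and the polynomial is G_γ. Comparing coefficients gives β = n(L−1)+L(1−γ), which is (7).

Type II requires the point 1−2/L = −cos 2χ to lie in the first band of G_γ. Conversely, if γ < 1 and this point lies in that band, then the polynomial in (9) satisfies Lemma 1(a) and has type II. Now

$$(-1)^nG_\gamma(-\cos2\chi)+\gamma=2\cos n\chi\left(\gamma\cos n\chi-(1-\gamma)\tan\chi\,\sin n\chi\right).$$

The first band ends at the first positive zero of this expression. This gives (8).

Rescaling (5) gives the value of J₀, and also ∫|σ| = 2L(1−γ). The last formula in (9) follows from (3). ∎

All remaining pairs have type III. For these, ℓ is a constant by (4). It is positive, since 2ℓ = A₊(1). Put

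$$p=P/\alpha,\qquad Q=q/\alpha,\qquad \rho=\ell/\alpha,\qquad D=(z-\xi_1)(z-\xi_2).$$

Let W₁ and W₂ have degree n−1 and the same leading coefficient as p. Their zeros are the left ends and the right ends, respectively, of the n−1 interior bands. Then

$$p^2-1=DW_1W_2,\qquad Q^2-\rho^2=(z^2-1)W_1W_2. \tag{10}$$

Let Γ be the Riemann sphere with [ξ₁,ξ₂] and Ω removed. Let r be the branch of √((z²−1)/D) on Γ with r(∞) = 1. It is negative on (ξ₂,−1) and positive at the other real points of Γ. By (10),

$$(Q+rp)(Q-rp)=\rho^2-r^2,\qquad Q/p=r+O(z^{-2n}). \tag{11}$$

Let 2t be the total length of the interior bands, so that 0 < t < 1. Define

$$\eta=-\frac{\xi_1+\xi_2}{2},\qquad \Delta=\frac{\xi_2-\xi_1}{2},\qquad \omega=t^2-\Delta^2,\qquad s=z+\eta.$$

Define Laurent series a and b at infinity by p/W₂ = a+b and p/W₁ = a−b.

**LEMMA 2.** *In type III, the following statements hold.*

(a) *ω ≥ 0, with strict inequality if n ≥ 3.*

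(b) *a = s+ω/(2s)+O(s⁻²) and b = t+b₁/s+b₂/s²+O(s⁻³), where*

$$2\rho b_1=1-t^2,\qquad \eta t=b_1+\rho\omega/2,\qquad b_2=\eta b_1+t\omega/2. \tag{12}$$

(c) *ρp+Q = ((1+ρ)(s+t)−η)W₂.*

(d) *∂_αJ₀ = −2(1−t), and*

$$J_0=2\alpha(\rho\eta+t-1)=\frac{\alpha}{t}\left((1-t)^2+\rho^2\omega\right).$$

PROOF. The zeros of P−α and of P+α have the same sum. So the alternating sum of the lengths of the n bands is zero. This gives Δ ≤ t, with strict inequality if n ≥ 3, and proves (a).

At an end of an interior band, Q = −ρ sgn p′. Also, p = sgn p′ at right ends and p = −sgn p′ at left ends. Hence

$$\lambda_2=\frac{\rho p+Q}{W_2},\qquad \lambda_1=\frac{\rho p-Q}{W_1}$$

are polynomials. By (11),

$$\lambda_2=(\rho+r)(a+b)+O(s^{-3}),\qquad \lambda_1=(\rho-r)(a-b)+O(s^{-3}).$$

Therefore ρa+rb and ra+ρb have no terms in s⁻¹ or s⁻².

Comparing the sums of the zeros of W₁ and W₂ gives b(∞) = t. By (10), a²−b² = s²−Δ²+O(s⁻²). Thus

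$$a=s+\frac{\omega}{2s}+\frac{tb_1}{s^2}+O(s^{-3}),\qquad r=1-\frac\eta s+\frac{\Delta^2-1}{2s^2}+O(s^{-3}).$$

The coefficient of s⁻¹ in ra+ρb, and those of s⁻¹ and s⁻² in ρa+rb, now give

$$\frac{t^2-1}2+\rho b_1=0,\quad \frac{\rho\omega}2+b_1-\eta t=0,\quad \rho tb_1+b_2-\eta b_1+\frac{t(\Delta^2-1)}2=0.$$

These are equivalent to (12). Taking the polynomial part of (ρ+r)(a+b) gives (c).

Finally, ∫|σ| = 2(1−t). By (4) and (11), ∫σp = [s⁻¹](2ρ/r) = 2ρη. Now (d) follows from (3) and (12). ∎

We use Jacobi's functions sn, cn, dn, H and Θ, with modulus k and quarter periods K and iK′ [2,9]. For 0 < k < 1 and 0 < v < K/n, put κ = K−nv and

$$z(u)=\frac{\operatorname{sn}^2v+\operatorname{sn}^2u}{\operatorname{sn}^2v-\operatorname{sn}^2u},\qquad e(u)=\frac{\operatorname{sn}u}{\operatorname{cn}u\operatorname{dn}u},$$

$$\psi(u)=\left(1+\frac{e(\kappa)}{e(u)}\right)\left(\frac{\Theta(0)H(v+u)}{H(v)\Theta(u)}\right)^{2n}\frac{\Theta(\kappa+u)}{\Theta(\kappa-u)}.$$

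**THEOREM 3.** *The equations*

$$\alpha=\frac{4^n}{\psi(v)},\qquad \beta=n-e(v)\frac{\psi'(v)}{\psi(v)}, \tag{13}$$

*where the prime denotes differentiation in u, define a bijection from {0 < k < 1, 0 < v < K/n} onto the pairs of type III. For such a pair,*

$$P(z(u))=\frac\alpha2\left(\frac{z(u)+1}2\right)^n\left(\psi(u)+\psi(-u)\right), \tag{14}$$

$$J_0=2\alpha\left(\frac{\eta\rho^2}{1+\rho}+\frac{2k^2\operatorname{sn}^2v\operatorname{sn}^2\kappa}{1-k^2\operatorname{sn}^2v\operatorname{sn}^2\kappa}\right), \tag{15}$$

*where ρ = e(κ)/e(v), η = −(ξ₁+ξ₂)/2, and*

$$\xi_1=-\frac{1+\operatorname{sn}^2v}{\operatorname{cn}^2v},\qquad \xi_2=-\frac{1+k^2\operatorname{sn}^2v}{\operatorname{dn}^2v}. \tag{16}$$

PROOF. Take a pair of type III. Equations (16) determine k ∈ (0,1) and v ∈ (0,K) uniquely. The function z(u) maps the strip 0 < Re u < K, taken modulo 2iK′, conformally onto Γ. The line Re u = 0 lies over Ω, and the line Re u = K lies over [ξ₁,ξ₂]. Direct substitution gives r = e(u)/e(v).

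The function e increases from 0 to ∞ on (0,K), and e(u+iK′) = −e(u). For the moment, define κ ∈ (0,K) by e(κ) = ρe(v). The two solutions of r² = ρ² are then z(κ), where r = ρ, and z₋ = z(κ+iK′), where r = −ρ.

At every finite real point of Γ, the numbers Q and rp are nonzero and have the same sign. By (11), Q+rp therefore has no zeros in Γ. Consider

$$A=\frac{Q+rp}{\rho+r}.$$

It has no zeros in Γ, and its only poles there are one of order n at infinity and a simple one at z₋. On the boundary, r is imaginary, so |A| = 1 by (11). Also, A = 1 at z = 1.

Thus log|A| is n times the Green's function of Γ with pole at infinity, plus the Green's function with pole at z₋. The harmonic measure of [ξ₁,ξ₂] is Re u/K. Hence arg A changes monotonically, by a total of 2π(nv+κ)/K, around the boundary circle Re u = K. This total is a positive multiple of 2π.

If A = ±1 at a point over (ξ₁,ξ₂), then taking real parts gives Q = ±ρ there. This is impossible by (10). So A takes the values ±1 at no more than two points of the circle. Therefore nv+κ = K, and in particular v < K/n.

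It follows that

$$A=\left(\frac{H(v+u)}{H(v-u)}\right)^n\frac{\Theta(\kappa+u)}{\Theta(\kappa-u)}.$$

Indeed, the right side is multiplied by exp(−2πi(nv+κ)/K) = 1 when u increases by 2iK′. It has modulus one on both boundary lines, has the same zeros and poles as A in the strip, and equals 1 at u = 0.

By (11),

$$2p=(1+\rho/r)A+(1-\rho/r)A^{-1}.$$

The addition formula for H gives

$$\frac{z(u)+1}2=\frac{H(v)^2\Theta(u)^2}{\Theta(0)^2H(v+u)H(v-u)}.$$

Combining the last three displays proves (14).

As z → ∞, we have u = v−e(v)/z+O(z⁻²), and the term of (14) containing ψ(−u) is O(z⁻ⁿ). The two leading coefficients of (14) then give (13).

At z₋, we have Q+ρp = Q−rp = 0. Lemma 2(c) gives t = −z₋−ηρ/(1+ρ). Substituting this and sn(κ+iK′) = 1/(k sn κ) into Lemma 2(d) gives (15).

It remains to show that every (k,v) occurs. The pairs of type III form an open set. It is nonempty, since (8) fails when β > 1 is fixed and α is small. The map (α,β) ↦ (k,v) is continuous by (16) and injective by (13). Its image is therefore open, by invariance of domain.

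Suppose that points of the image converge to a point of the parameter domain. By (13) and (15), the corresponding pairs converge to a pair with α > 0 and J₀ > 0. By Lemma 1(c), its first band is given by (16), so it has type III. Thus the image is also relatively closed. The parameter domain is connected, so the image is all of it. ∎

**REMARK 1.** Setting α = 0 in (5) gives the classical L¹ value 1+β² for 0 ≤ β ≤ 1. Setting κ = 0 in (13) and (14) gives Zolotarev's elliptic solution of (1).

## 3. A ROOT-FINDING PROCEDURE

The main property of J₀ for computation is the following.

**THEOREM 4.** *For every n ≥ 2 and β ≥ 0, the function √J₀ is convex on [0,α⋆]. It is affine if β = 0. It is strictly convex if β > 0 and n ≥ 3.*

PROOF. Fix β. By Lemma 1(c), √J₀ is continuously differentiable on (0,α⋆). The conditions for the three types are semialgebraic in α, because tan χ tan nχ is a rational function of tan²χ = L−1. So the types divide (0,α⋆) into finitely many intervals and points, and it suffices to treat each type separately.

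In type I, the assertions follow from (5). In type II, the derivative in (9) increases strictly with α.

Consider type III. Let yⱼ run over the 2n−2 ends of the interior bands. These are simple zeros of P²−α² in (−1,1), and |P(±1)| > α. Hence the integral in (2) is smooth near (P,α). Its second derivative in the direction (V,1), with V ∈ Π, is the sum displayed below. Its Hessian in V is positive definite, so the implicit function theorem gives

$$J_0''=\min_{V\in\Pi}\sum_j\frac{(1-p(y_j)V(y_j))^2}{\alpha|p'(y_j)|}. \tag{17}$$

Put μⱼ = 1/W₂′(yⱼ) at the right ends, and μⱼ = −1/W₁′(yⱼ) at the left ends. For V ∈ Π,

$$\sum_j\mu_jV(y_j)=[z^{-1}]\left(\frac V{W_2}-\frac V{W_1}\right)=0.$$

Since p(yⱼ)² = 1, the Cauchy–Schwarz inequality applied to (17) gives

$$J_0''\ge\frac{S_1^2}{\alpha S_2},\qquad S_1=\sum_j\mu_jp(y_j),\qquad S_2=\sum_j\mu_j^2|p'(y_j)|.$$

Both sums can be evaluated by residues. First,

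$$S_1=[z^{-1}]\left(\frac p{W_2}-\frac p{W_1}\right)=2b_1.$$

Next, |p′| = pp′ at right ends and |p′| = −pp′ at left ends. The residue of (p²−1)/(2Wᵢ²) at a zero of Wᵢ is pp′/(Wᵢ′)². Since Wᵢ⁻² = O(z⁻²), Lemma 2(b) yields

$$S_2=[z^{-1}]\left(\frac{p^2-1}{2W_2^2}-\frac{p^2-1}{2W_1^2}\right)=[s^{-1}]\,2ab=2(\eta b_1+t\omega).$$

Using Lemma 2(d), and then (12), we obtain

$$\frac{2J_0J_0''}{(J_0')^2}\ \ge\ \frac{b_1^2\left(1+\rho^2\omega/(1-t)^2\right)}{t\eta b_1+t^2\omega}\ =\ \frac{4b_1^2+\omega(1+t)^2}{4b_1^2+\omega(1+3t^2)}. \tag{18}$$

In the last fraction, the numerator exceeds the denominator by 2ωt(1−t). By Lemma 2(a), this is nonnegative, and it is positive if n ≥ 3. Since (√J₀)″ has the sign of 2J₀J₀″−(J₀′)², the theorem follows. ∎

We now apply Step 4(b) of [1] to the unsmoothed function, assuming that its values are computed exactly.

**Procedure**

STEP 1. Choose 0 < α₁ < α₂ < α⋆, compute J₀(α₁), and set j = 2.

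STEP 2. Compute J₀(αⱼ) and a minimizer Pⱼ. Stop if J₀(αⱼ) = 0.

STEP 3. Set

$$\alpha_{j+1}=\alpha_j+\frac{\alpha_j-\alpha_{j-1}}{\left(J_0(\alpha_{j-1})/J_0(\alpha_j)\right)^{1/2}-1}.$$

Increase j by one and go to Step 2.

**THEOREM 5.** *Let n ≥ 2 and β ≥ 0, and let ‖·‖ be the maximum norm on Ω.*

(a) *The iterates increase, and αⱼ ≤ α⋆ ≤ ‖Pⱼ‖. Moreover, ‖Pⱼ‖−αⱼ ≤ c(α⋆−αⱼ), where c depends only on n and β.*

(b) *Either the procedure stops at α⋆, or αⱼ → α⋆ and (α⋆−αⱼ₊₁)/(α⋆−αⱼ) → 0.*

(c) *If β = 0, then α₃ = α⋆. If β > 0 and n ≥ 3, no iterate equals α⋆.*

PROOF. The minimizers for 0 < α < α⋆ are bounded in L¹, so they have a common Lipschitz constant M on Ω. Put h = ‖P‖−α, so that h ≥ α⋆−α. Since P has a zero in Ω, the graph of (|P|−α)₊ lies above a right triangle of height h and base h/M. Together with Theorem 4, this gives

$$\frac{(\alpha^\star-\alpha)^2}{2M}\le\frac{h^2}{2M}\le J_0(\alpha)\le J_0(0)\left(\frac{\alpha^\star-\alpha}{\alpha^\star}\right)^2. \tag{19}$$

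Step 3 is the secant step for φ = √J₀. To the right of its two nodes, a secant line lies below a convex function. This fact and (19) give (a). The affine and strictly convex cases of Theorem 4 give (c).

Suppose that the procedure does not stop. The secant slopes decrease in absolute value, and the steps tend to zero. Hence φ(αⱼ) → 0 and αⱼ → α⋆. By (19), the left derivative of φ at α⋆ equals −d for some d > 0. Both the absolute secant slopes and the quotients φ(αⱼ)/(α⋆−αⱼ) tend to d. Therefore (αⱼ₊₁−αⱼ)/(α⋆−αⱼ) → 1, which proves (b). ∎

**REMARK 2.** By (19), the zero of J₀ is quadratic. Lemma 1(e) of [1] asserts a quadratic zero for the smoothed function, but for problem (1) that zero is cubic. The smoothed function is

$$J(\varepsilon,\alpha)=\min_{P\in\mathcal P_\beta}\int_\Omega\left[g_\varepsilon(P-\alpha)+g_\varepsilon(-P-\alpha)\right]dy,\qquad g_\varepsilon(x)=\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}(x-\lambda)_+\,d\lambda.$$

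Its smallest zero is α⋆+ε. Let 0 < δ < min(2ε,α⋆), and let h be as in (19) at level α⋆−δ. Then

$$\frac1{2\varepsilon}\int_{\alpha^\star-\delta}^{\alpha^\star}J_0(\lambda)\,d\lambda\ \le\ J(\varepsilon,\alpha^\star+\varepsilon-\delta)\ \le\ \frac{h\,J_0(\alpha^\star-\delta)}{4\varepsilon}.$$

The lower bound comes from exchanging the minimum and the integral in λ. The upper bound comes from g_ε(x) ≤ (x+ε)₊²/(4ε), applied to the minimizer at level α⋆−δ. By (19), both bounds have order δ³/ε. For these problems, the square root matches the order of the unsmoothed zero only.

## 4. WORKED EXAMPLES

**EXAMPLE 1.** The first test problem of [1] is to approximate x⁶ on [0,1] by polynomials of degree four. With y = 2x−1, the error is 2⁻¹¹P, where n = β = 6. Its unsmoothed auxiliary function is therefore 2⁻¹²J₀(2¹¹α,6).

Equation (7) gives L > 12/7, so χ > π/12 and (8) fails. Thus every level between zero and the minimax value has type III, and the auxiliary function is given by (13) and (15). By Theorem 5, the procedure produces strict lower bounds that converge superlinearly.

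**EXAMPLE 2.** Let P be any real polynomial of degree n ≥ 2 with leading coefficient 2ⁿ⁻¹. Since J₀ is even and convex in β, Theorem 1 gives

$$\int_\Omega(|P|-\alpha)_+\,dy\ge(1-\alpha)^2,\qquad 0\le\alpha\le1.$$

Equality holds for α²Tₙ+(1−α²)Uₙ/2. For 0 < m ≤ 2, we have

$$\sup_{E\subset\Omega,\ |E|=m}\int_E|P|=\min_{\alpha\ge0}\left(m\alpha+\int_\Omega(|P|-\alpha)_+\right).$$

Consequently,

$$\sup_{E\subset\Omega,\ |E|=m}\int_E|P|\ \ge\ m-\frac{m^2}4.$$

This is sharp for every n and m, with the above extremal polynomial at α = 1−m/2. The case m = 2 is the Korkin–Zolotarev inequality. Dividing by m and letting m → 0 gives Chebyshev's inequality.

**EXAMPLE 3.** Let x⁽ⁿ⁺¹⁾ = u with |u| ≤ 1, where n ≥ 2. We wish to move from rest at 0 to rest at d > 0 in time T > T₀, where T₀ⁿ⁺¹ = 4ⁿ n! d. The time T₀ is the classical minimum time; see [10] for the moment approach to such problems. We claim that the minimum fuel is

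$$\min\int_0^T|u|\,d\tau=T\left(1-\sqrt{1-(T_0/T)^{n+1}}\right).$$

Put y = 1−2τ/T and α² = 1−(T₀/T)ⁿ⁺¹. The terminal conditions say that u is orthogonal on Ω to the polynomials of degree less than n, and that 2ⁿ⁻¹∫uyⁿ = 1−α².

Take P and σ from Theorem 1 with β = 0. By (3) and (5), σ meets these conditions and ∫|σ| = 2(1−α). Every feasible u satisfies

$$1-\alpha^2=\int_\Omega uP\le\alpha\int_\Omega|u|+(1-\alpha)^2.$$

Hence ∫_Ω|u| ≥ 2(1−α), and σ is an optimal control.

**EXAMPLE 4.** Theorem 4 does not extend to three prescribed coefficients. Let P = y³−3y+x, where only the constant x is free. By symmetry and convexity, x = 0 is optimal at every level, and α⋆ = 2.

Since |P(1−τ)| = 2−3τ²+τ³ for x = 0 and 0 ≤ τ ≤ 1, we find

$$J_0(2-\delta)\sim\frac4{3\sqrt3}\,\delta^{3/2},\qquad \delta\to0^+.$$

Starting from α₁ = 2−2δ and α₂ = 2−δ, Step 3 has length asymptotic to δ/(2^{3/4}−1). This exceeds δ, so the step passes α⋆ for all small δ.

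## 5. CONCLUSION

For polynomials with two prescribed leading coefficients, the auxiliary cost function of [1] can be found exactly. The position of one band relative to the interval decides whether the solution is a combination of three Chebyshev polynomials, a rescaled such combination, or an elliptic expression. In all three regimes, the square root of the function is convex. With exact values of the unsmoothed function, the square-root secant step therefore gives valid lower bounds that converge superlinearly. This guarantee can fail once a third coefficient is prescribed.

## REFERENCES

1. D.C. Jiang, K.L. Teo and W.Y. Yan, A new computational method for the functional inequality constrained minimax optimization problem, *Computers Math. Applic.* **33** (6), 53–63 (1997).
2. N.I. Achieser, *Theory of Approximation*, Ungar, (1956).
3. M.G. Krein and A.A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, (1977).
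4. F. Peherstorfer, On the representation of extremal functions in the L¹-norm, *J. Approx. Theory* **27**, 61–75 (1979).
5. D.V. Gorbachev and S.Yu. Tikhonov, Remez inequality in Lᵖ, arXiv:2612.49233.
6. V.V. Arestov, Algebraic polynomials least deviating from zero in measure on a segment, *Ukr. Mat. Zh.* **62** (3), 291–300 (2010).
7. A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander and S. Roy, Level-set methods for convex optimization, arXiv:1602.01506.
8. M.L. Sodin and P.M. Yuditskii, Functions deviating least from zero on closed subsets of the real axis, *St. Petersburg Math. J.* **4**, 201–249 (1993).
9. E.T. Whittaker and G.N. Watson, *A Course of Modern Analysis*, 4th edition, Cambridge University Press, (1927).
10. V.I. Korobov and G.M. Sklyar, Time optimality and the power moment problem, *Math. USSR-Sbornik* **62** (1), 185–206 (1989).
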